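# Neural Networks for Conditional Distributions: Sharp Distribution-Free Bounds on Fluctuations and Size

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Gaussian network of Schiøler and Kulczycki estimates a conditional distribution consistently when first the sample size tends to infinity and then the bandwidth tends to zero. Their theorem assumes convergence of the empirical distributions and continuity in the input. Two quantitative strengthenings are proved here, with no continuity or density assumption and with constants depending only on the input dimension $d$. First, as the bandwidth decreases, the large-sample output makes $k$ changes larger than $\varepsilon$, in a specified metric for weak convergence, only on a set of inputs of probability at most $C\exp(-c\varepsilon^2k)$. Second, for inputs and queries in a ball of radius $R$, a reweighted selection of $C(1+R/h)^d/\varepsilon$ neurons reproduces the network of bandwidth $h$ uniformly within $\varepsilon$, whatever the sample size. Both bounds are optimal in the worst case, apart from the constants. The limit remains an iterated one.

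**Index Terms**—Conditional distributions, data compression, jump inequalities, kernel estimation, neural networks.

## I. INTRODUCTION

When little is known about how one random quantity depends on others, it is natural to estimate the whole conditional distribution. Guarantees for such an estimate are most useful when they do not involve the unknown distribution, which may be singular, discontinuous, or very unevenly spread.

In [1] a network with one Gaussian neuron per observation is constructed for this task. Its main theorem gives consistency in an iterated limit, assuming that the empirical distributions converge and that the conditional distribution is continuous in the input. The theorem does not say how erratically the outer limit may be approached, and the inner limit uses unboundedly many neurons. Compressed networks are proposed in [1], but their analysis is left open.

Continuity can be dropped if convergence almost everywhere is accepted. This follows from the differentiation arguments of [2] and [3]. In [4] and [5] a single limit is obtained for regression estimates when a bound on the Lipschitz constant or the variation is known, while [5] and [6] show that no estimator achieves this without restrictions. Rates for singular inputs are derived in [7] under Hölder and mixing conditions. Uniform consistency is proved in [8] for independent data under continuity assumptions.

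Without smoothness there is no uniform rate of convergence, and the usual substitute is a bound on the number of fluctuations. Such bounds are known for martingales [9], for ergodic and Lebesgue averages [10]–[13], and for measures with regular volume growth [14]. Theorem 1 below gives an optimal exponential bound for the network of [1] under an *arbitrary* input distribution. To the author's knowledge, only convergence and maximal inequalities were available in this generality.

Compression of kernel regression is studied in [15], where the guarantee is restricted to queries at which the density estimate exceeds a threshold. The additive bounds for density estimates in [16] likewise do not control a ratio with a small denominator. Results on softmax attention such as [17] do control the ratio. They are designed for high dimension, and the size is exponential in $(R/h)^2$. Theorem 2 determines the optimal size for conditional distributions in each fixed dimension, with no threshold and no logarithmic factor.

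Notation is fixed in Section II, and two applications are described in Section III. The results are stated in Section IV. Section V contains the examples that prove optimality, and the remaining proofs are in the Appendixes.

## II. MATHEMATICAL PRELIMINARIES

Let $(X,Y)$ have an arbitrary distribution $P$ on $\mathbb R^d\times\mathbb R$. The distribution of $X$ is $\mu$, and $F(\cdot|x)$ is a version of the conditional distribution function of $Y$. The letters $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line.

Distribution functions are compared by

$$\rho(F,F')^2=\int (F(y)-F'(y))^2\gamma(y)\,dy,\qquad \gamma(y)=\frac1{2(1+|y|)^2}.\tag{1}$$

Since $\gamma$ is a positive probability density, $\rho$ metrizes weak convergence. It is the distance in the Hilbert space $L^2(\gamma)$.

For a path $g$ from an interval into a Hilbert space, the *number of fluctuations* $N_\varepsilon(g)$ is the supremum of those $k$ for which there are $a_1<b_1\le a_2<\dots\le a_k<b_k$ with $\|g(b_i)-g(a_i)\|>\varepsilon$ for every $i$. The *truncated variation* is

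$$J_\varepsilon(g)=\sup_{t_0<\dots<t_m}\sum_{i=1}^m\big(\|g(t_i)-g(t_{i-1})\|-\varepsilon\big)_+ .$$

Each fluctuation contributes at least $\varepsilon/2$ to $J_{\varepsilon/2}$, so

$$\varepsilon^2N_\varepsilon(g)\le2\varepsilon J_{\varepsilon/2}(g).\tag{2}$$

The assumption on the training sequence is that of [1]:

$$\frac1n\sum_{i=1}^n\delta_{(x_i,y_i)}\longrightarrow P\quad\text{weakly}.\tag{3}$$

It holds for almost every realization of a stationary ergodic process with marginal $P$.

## III. APPLICATIONS

### A. Optimal Control

Under the asymmetric linear loss considered in [1], the Bayes decision is a conditional quantile of some order $p$. Comparing it with a level $y$ amounts to comparing $F(y|x)$ with $p$. When the bandwidth is reduced, the estimated comparison may be reversed repeatedly. Proposition 1, applied to $f=F(y|\cdot)$, shows that for the large-sample estimate with hard thresholds, the probability of $k$ reversals by a fixed margin decays exponentially in $k$.

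### B. Signal Processing

The coder of [1] transmits a quantized value of the conditional distribution function, and the receiver needs a copy of the network. With $B$ bits per value, an error of $2^{-B}$ changes the symbol by at most one level. For states in a ball of radius $R$, Theorem 2 attains this accuracy with $C(1+R/h)^d2^B$ neurons. The guarantee includes states that were rare or absent during training.

## IV. NEURAL NETWORKS FOR ESTIMATING CONDITIONAL DISTRIBUTIONS

### A. Kernel Estimation

For $0<h\le1$ put

$$K_h(z)=e^{-|z|^2/2h^2},\qquad G_h(t)=S\Big(\frac{t+b(h)}h\Big),\qquad S(t)=\frac1{1+e^{-t}}.$$

The offset $b$, a device from [1], may be any nondecreasing function with values in $[0,1]$ and $b(0+)=0$. The network is

$$\hat F_{n,h}(y|x)=\frac{\sum_{i\le n}K_h(x-x_i)\,G_h(y-y_i)}{\sum_{i\le n}K_h(x-x_i)}.\tag{4}$$

**Theorem 1:** Let $P$ be any probability measure on $\mathbb R^d\times\mathbb R$, and assume (3). Then $F_h(y|x)=\lim_n\hat F_{n,h}(y|x)$ exists for all $h,x,y$, and the following hold.

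1) As $h\to0$, $\rho(F_h(\cdot|x),F(\cdot|x))\to0$ for $\mu$-almost every $x$, and at every point of the support of $\mu$ where $u\mapsto F(\cdot|u)$ is weakly continuous.

2) Let $N_\varepsilon(x)$ be the number of fluctuations of $h\mapsto F_h(\cdot|x)$, $0<h\le1$, in the metric $\rho$. For all $\varepsilon>0$ and $k\ge1$,

$$\mu\{x:N_\varepsilon(x)\ge k\}\le Ce^{-c\varepsilon^2k}.\tag{5}$$

Conversely, for every $\varepsilon\le1/16$ and $k\ge1$ there is a $P$, with $\mu$ uniform on the unit cube and $F(y|x)$ smooth in $x$, for which the left side of (5) is at least $\frac12\exp(-64\pi^2\varepsilon^2k)$.

Part 1) is essentially known [1]–[3] and is included to identify the limit. The new assertions are (5) and its optimality.

Part 1) concerns weak convergence, because continuity in $x$ and a prescribed offset do not ensure convergence at jumps in $y$. For example, if $X$ is uniform on $[-1,1]$, $Y=|X|^{1/4}$, and $b(h)=\sqrt h$, then $F_h(0|0)\to0$ while $F(0|0)=1$.

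Summing (5) over $k$ gives $\int N_\varepsilon\,d\mu\le C/\varepsilon^2$. Hence, among any $m$ nonoverlapping bandwidth intervals, there is one on which the output varies by at most $\varepsilon$, except on a set of inputs of probability at most $C/(m\varepsilon^2)$. Moreover, $P$ may itself be an empirical distribution. Thus (5) also holds for the finite network (4) built from any data set, with $\mu$ the empirical distribution of its inputs.

The theorem rests on an inequality for the averages

$$T_hf(x)=\frac{\int K_h(x-u)f(u)\,\mu(du)}{\int K_h(x-u)\,\mu(du)},\qquad 0<h<\infty.$$

**Proposition 1:** Let $\mu$ be any probability measure on $\mathbb R^d$, and let $f$ be a Borel map into the unit ball of a separable Hilbert space. For every $\varepsilon>0$,

$$\int\exp\big\{c\,\varepsilon^2N_\varepsilon\big(h\mapsto T_hf(x)\big)\big\}\,\mu(dx)\le2.\tag{6}$$

Both results are proved in Appendix A, apart from the lower bound, which is in Section V-A.

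### B. Data Compression

A compressed network retains a subset $I$ of the observations and gives each a positive weight:

$$\tilde F_{n,h}(y|x)=\frac{\sum_{i\in I}w_iK_h(x-x_i)\,G_h(y-y_i)}{\sum_{i\in I}w_iK_h(x-x_i)}.\tag{7}$$

**Theorem 2:** Let $(x_i,y_i)$, $i\le n$, be arbitrary data with $|x_i|\le R$, and let $0<\varepsilon<1$. For every $h$ there is a network (7) with

$$|I|\le\frac{C(1+R/h)^d}{\varepsilon},\qquad \sup_{|x|\le R}\ \sup_{y\in\mathbb R}|\tilde F_{n,h}(y|x)-\hat F_{n,h}(y|x)|\le\varepsilon.\tag{8}$$

Conversely, for all $R$, $h$, and $\varepsilon\le c$, there are data with $|x_i|\le R$ and unrestricted real outputs for which this accuracy requires $c(1+R/h)^d/\varepsilon$ neurons. This remains true if centers, positive weights, and output thresholds may be chosen freely.

The proof in Appendix B constructs $m\le C(1+R/h)^d/\varepsilon$ test functions whose sums over the data must be preserved. The weights are then found by Carathéodory's elimination.

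*Algorithm 1:*

- Start with all weights equal to one.
- While more than $m$ weights are positive:
  - find a nonzero perturbation of the positive weights that leaves the $m$ sums unchanged;
  - move along it, or along its negative, until a weight first reaches zero.

For unbounded inputs, choose any $R(h)\to\infty$ and $\varepsilon(h)\to0$ as $h\to0$. Discard the observations with $|x_i|>R(h)$ and compress the rest.

**Corollary 1:** Under (3), the resulting network has at most $C(1+R(h)/h)^d/\varepsilon(h)$ neurons for every $n$. At every $x$ in the support of $\mu$,

$$\lim_{h\to0}\limsup_{n\to\infty}\sup_y|\tilde F_{n,h}(y|x)-F_h(y|x)|=0.$$

On the support of $\mu$, the compressed network is therefore consistent wherever the full network is, including at jump points.

## V. EXAMPLES

### A. Many Fluctuations

Let $X$ be uniform on the unit cube and $Y\in\{0,1\}$, with $\Pr(Y=0|X=x)=p(x)$ depending on the first coordinate only. The kernel factorizes, so it suffices to take $d=1$. Two such laws with parameters $p$ and $p'$ have $\rho$-distance $|p-p'|/2$.

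Put $m=\lfloor1/(8\varepsilon)\rfloor\ge2$. Let $p_0=1/2,p_1,\dots,p_k$ be a symmetric random walk with steps $\pm1/(2m)$, stopped at $0$ or $1$. Its $i$th step is determined by the $n_i$th binary digit of $x$, where $n_1<\dots<n_k$. Since

$$E\sin(\pi p_i)=\cos(\pi/2m)\,E\sin(\pi p_{i-1}),$$

the walk survives $k$ steps with probability at least $\cos^k(\pi/2m)\ge\exp(-64\pi^2\varepsilon^2k)$. Each step has $\rho$-length at least $2\varepsilon$.

Choose $h_0,n_1,h_1,\dots,n_k,h_k$ in that order, with the bandwidths decreasing. Take $h_i$ so small that $T_{h_i}p_i$ is close to $p_i$ in measure and the effect of the sigmoid in the metric $\rho$ is negligible. The function $p_k-p_i$ is bounded by one and has mean zero on dyadic intervals of length $2^{1-n_{i+1}}$. Taking $n_{i+1}$ large therefore makes $T_{h_i}(p_k-p_i)$ uniformly small, whatever the later choices. Finally, take a smooth $p$ with values in $[0,1]$, so close to $p_k$ in $L^1$ that every $T_{h_i}(p-p_k)$ is uniformly small.

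Outside a set of arbitrarily small measure, each $F_{h_i}(\cdot|x)$ is then at distance less than $\varepsilon/2$ from the law with parameter $p_i(x)$. Survival of the walk gives $N_\varepsilon(x)\ge k$, which proves the converse in Theorem 1. Since $h_0$ may be arbitrarily small, the example also excludes a uniform rate of convergence.

### B. Many Neurons

Put $\kappa=\sum_{z\in\mathbb Z^d}e^{-|z|^2/2}$, and assume $\varepsilon\le1/(8\kappa)$. Choose $T$ with $G_h(-T)\le\varepsilon$ and $G_h(T)\ge1-\varepsilon$. Use each point of $h\mathbb Z^d$ in the ball of radius $R$ as an input $\lfloor1/(8\kappa\varepsilon)\rfloor$ times, and take all outputs more than $4T$ apart. Then $n\ge c(1+R/h)^d/\varepsilon$.

At the query $x_i$, observation $i$ has normalized weight at least $8\varepsilon$. Hence $\hat F_{n,h}(\cdot|x_i)$ increases by at least $6\varepsilon$ on $[y_i-T,y_i+T]$, and an $\varepsilon$-approximation must increase there by at least $4\varepsilon$.

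A convex combination of functions $G_h(\cdot-\eta_j)$ with no $\eta_j$ within $2T$ of $y_i$ increases there by at most $\varepsilon$. Each observation therefore needs its own threshold, which proves the converse in Theorem 2.

## VI. CONCLUSION

The consistency theorem of [1] has been given a quantitative form that holds for every distribution. The number of fluctuations along the bandwidth has an exponential tail on the scale $\varepsilon^{-2}$. On a ball of radius $R$, the network can be reproduced by a number of neurons of order $(1+R/h)^d/\varepsilon$. Neither order can be improved. The dependence of the constants on $d$ has not been optimized.

## APPENDIX A
## PROOFS OF PROPOSITION 1 AND THEOREM 1

Comparison with a martingale and the separation of long and short variations follow [9]–[12]. Random grids are taken from [18], and the averaging over good cubes from [19]. Two further steps deal with the absence of any regularity of $\mu$: the removal of the Gaussian tails in Step 1, and the logarithmic estimate (14).

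The following lemma is a discrete form of Khas'minskii's lemma.

**Lemma 1:** Let $Z_1,Z_2,\dots$ be a finite nonnegative sequence adapted to $(\mathcal F_i)$. Suppose $E[\sum_{i>l}Z_i|\mathcal F_l]\le B$ for all $l\ge0$, where $B\ge1$. Then

$$E\exp\Big\{\frac1{2B}\sum_i\log(1+Z_i)\Big\}\le2.$$

*Proof:* The exponential is at most $\prod_i(1+Z_i/2B)$. By successive conditioning, the $p$th elementary symmetric sum of the $Z_i$ has expectation at most $B^p$. Expanding the product gives the bound $\sum_p2^{-p}=2$. ∎

### Step 1: Reduction to a Kernel of Bounded Support

For $x$ in the support of $\mu$ and $r>0$, put

$$\chi_r(u)=\Big(1-\frac{|x-u|^2}{r^2}\Big)_+,\qquad D(r)=\int\chi_r^4\,d\mu,\qquad A(r)=\frac1{D(r)}\int\chi_r^4f\,d\mu.$$

The substitution $v=r^2-|x-u|^2$ shows that $\int_0^\infty\chi_r(u)^4r^9e^{-r^2/2h^2}dr$ equals $K_h(x-u)$ times a factor depending only on $h$. Therefore $T_hf(x)=\int A\,d\pi_h$, where $\pi_h$ is the probability measure with density proportional to $D(r)r^9e^{-r^2/2h^2}$.

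For $h<h'$, the ratio $d\pi_{h'}/d\pi_h$ increases with $r$. The quantile functions $q_h$ of $\pi_h$ are thus nondecreasing in $h$. Since $T_hf(x)=\int_0^1A(q_h(t))\,dt$, convexity gives

$$J_\varepsilon\big(h\mapsto T_hf(x)\big)\le J_\varepsilon(A).$$

By (2), it suffices to prove

$$\int\exp\{c\,\varepsilon J_\varepsilon(A)\}\,d\mu\le2.\tag{9}$$

Put $r_k=2\sqrt d\,2^k$ and $I_k=[r_k,r_{k+1})$. By monotone convergence, $A$ may be restricted to the union of the $I_k$ with $k_0\le k\le k_1$. All sums over $k$ below are over this range.

### Step 2: The Estimate at One Scale

Let $s$ be an integer depending only on $d$, to be fixed in Step 4. Let $\tau$ be uniform on $[0,2^{k_1+s})^d$, and let $\mathcal D_j$ be the grid of dyadic cubes of side $2^j$, translated by $\tau$.

Write $E_j$ for conditional expectation under $\mu$ given $\mathcal D_j$, and $\Delta_j=E_{j-1}f-E_jf$. Then $f-E_kf=\sum_{j\le k}\Delta_j$ in $L^2(\mu)$. The $L^2(\mu)$ norm over a set $V$ is written $\|\cdot\|_V$. Cubes of measure zero can be ignored, by Fubini's theorem.

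For $Q\in\mathcal D_k$, let $Q^*$ be the union of the cubes of $\mathcal D_k$ within distance $r_{k+1}$ of $Q$. For fixed $k$ these sets overlap at most $C$ times. Let $f_{Q^*}$ be the mean of $f$ on $Q^*$, and put

$$\beta(Q)=\|E_kf-f_{Q^*}\|_{Q^*}^2+\sum_{j\le k}2^{j-k}\|\Delta_j\|_{Q^*}^2.\tag{10}$$

Fix $x\in Q$ and $r\in I_k$. Then $\chi_r$ vanishes outside $Q^*$ and is at least $3/4$ on $Q$, so $D(r)\ge c\mu(Q)$. Put $U(r)=\int\chi_r^4(f-f_{Q^*})\,d\mu$. It will be shown that

$$\|U(r)\|+r\|U'(r)\|\le C\sqrt{\beta(Q)D(r)}.\tag{11}$$

Both $U$ and $rU'$ have the form $\int p(\chi_r)(f-f_{Q^*})\,d\mu$, with $p(t)=t^4$ or $p(t)=8t^3(1-t)$. In both cases $|p(t)|+|p'(t)|\le Ct^2$ on $[0,1]$. By the Cauchy–Schwarz inequality, the part $E_kf-f_{Q^*}$ contributes at most $C\sqrt{D(r)}\,\|E_kf-f_{Q^*}\|_{Q^*}$.

On a cube $V\in\mathcal D_j$ with $j\le k$, the function $\chi_r$ varies by at most $2^{j-k}$. Hence

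$$|p(\chi_r)-p(\inf\nolimits_V\chi_r)|\le C2^{j-k}\chi_r^2\quad\text{on }V.$$

As $\Delta_j$ has mean zero on $V$,

$$\Big\|\int p(\chi_r)\Delta_j\,d\mu\Big\|\le C2^{j-k}\int\chi_r^2\|\Delta_j\|\,d\mu\le C2^{j-k}\sqrt{D(r)}\,\|\Delta_j\|_{Q^*}.$$

Summing over $j$ and applying Cauchy–Schwarz once more gives (11).

Since $A=f_{Q^*}+U/D$, it follows that

$$\|A'\|\le C\sqrt{\beta(Q)}\,\Big(\frac1{r\sqrt D}+\frac{D'}{D^{3/2}}\Big).\tag{12}$$

Also $A'=D^{-1}\int\partial_r(\chi_r^4)(f-A)\,d\mu$ and $\partial_r(\chi_r^4)\ge0$, so

$$\|A'\|\le2D'/D.\tag{13}$$

Put $t_k=t_k(x)=\beta(Q)/\mu(Q)$, and let $\ell_k$ be the length of $A$ on $I_k$. By (12), the length of the part of $A|_{I_k}$ after any point $r_*$ is at most $C\sqrt{\beta(Q)/D(r_*)}$. In particular, $\ell_k\le C\sqrt{t_k}$. Using (13) while $D<\beta(Q)$, and (12) afterwards, gives $\ell_k\le C(1+\log_+t_k)$ as well.

Next put $\sigma_k=\sup_{r\in I_k}\|A(r)-E_kf(x)\|$. By (10), $\|E_kf(x)-f_{Q^*}\|\le\sqrt{t_k}$. Together with (11), this gives $\sigma_k\le\min(2,C\sqrt{t_k})$. Considering $t_k\le1$ and $t_k>1$ separately yields

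$$\sigma_k^2+\sigma_k\ell_k\le C\log(1+t_k).\tag{14}$$

### Step 3: Comparison with a Martingale

Let $M(r)=E_kf(x)$ for $r\in I_k$. Consider the increments of $A-M$ along an increasing sequence of radii. The squares of those inside $I_k$ sum to at most $2\sigma_k\ell_k$. The squares of those joining different intervals sum to at most $4\sum_k\sigma_k^2$. Since $(t-\varepsilon/2)_+\le t^2/(2\varepsilon)$, (14) gives

$$\varepsilon J_\varepsilon(A)\le\varepsilon J_{\varepsilon/2}(M)+C\sum_k\log(1+t_k).\tag{15}$$

Run the martingale $E_kf$ from $k_1$ down to $k_0$. Record its initial value, and record a new value whenever it is more than $\varepsilon/4$ from the last recorded one. Let $V_i$ be the squared increments between these stopping times, with the times truncated at $k_0$.

The step path of recorded values stays within $\varepsilon/4$ of $M$, and its length is at most $(4/\varepsilon)\sum_iV_i$. As $V_i\le4$,

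$$\varepsilon J_{\varepsilon/2}(M)\le4\sum_iV_i\le C\sum_i\log(1+V_i).\tag{16}$$

By orthogonality of martingale increments, $(V_i)$ satisfies the hypothesis of Lemma 1 with $B=1$.

### Step 4: Summation over Scales

Call $Q\in\mathcal D_k$ *good* if $Q^*$ lies in a single cube of $\mathcal D_{k+s}$. Let $Z_k(x)=t_k(x)$ if the cube of $\mathcal D_k$ containing $x$ is good, and $Z_k(x)=0$ otherwise.

Given $\mathcal D_k$, the position of that cube in its ancestor in $\mathcal D_{k+s}$ is uniform. Fix $s=s(d)$ so that it is good with conditional probability at least $1/2$. The number $t_k(x)$ is determined by $\mathcal D_k$, so

$$E_\tau\log(1+t_k)\le2E_\tau\log(1+Z_k).$$

The left side of (15) does not depend on $\tau$. Averaging (15) and (16) therefore gives, for $\mu$-almost every $x$,

$$\varepsilon J_\varepsilon(A)\le C\,E_\tau\Big[\sum_i\log(1+V_i)+\sum_k\log(1+Z_k)\Big].\tag{17}$$

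Now fix $\tau$. If $Q$ is good, then $E_{k+s}f$ is constant on $Q^*$. The first term of (10) is then at most $\|E_kf-E_{k+s}f\|_{Q^*}^2$, and hence

$$\beta(Q)\le C\sum_{j\le k+s}2^{j-k}\|\Delta_j\|_{Q^*}^2.$$

Let $V\in\mathcal D_m$. Every good $Q\subset V$ of level $k\le m-s$ has $Q^*\subset V$. Bounded overlap gives

$$\int_V\sum_{k\le m-s}Z_k\,d\mu\le C\sum_{j\le m}\|\Delta_j\|_V^2=C\|f-E_mf\|_V^2\le C\mu(V).$$

Thus, in each residue class of $k$ modulo $s$, the $Z_k$ taken in decreasing order of $k$ satisfy the hypothesis of Lemma 1 with $B=C$.

The bracket in (17) is therefore a sum of $s+1$ functions $L$, each satisfying $\int e^{cL}d\mu\le2$. Convexity of the exponential, applied to this sum and then to $E_\tau$, proves (9) and Proposition 1. ∎

### Step 5: Proof of Theorem 1

Take $f(u)=F(\cdot|u)\in L^2(\gamma)$, and write $W_h=T_hf(x)$. Let $\xi$ have distribution function $S$. Put $\xi_h=h\xi-b(h)$, $\xi_0=0$, and $S_hg(y)=Eg(y-\xi_h)$. The summands in (4) are bounded continuous functions of the observations, so (3) gives $F_h(\cdot|x)=S_hW_h$.

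Since $\gamma(y+t)\le(1+|t|)^2\gamma(y)$, the operators $S_h$, $0\le h\le1$, have norm at most $C$ on $L^2(\gamma)$. Every distribution function $W$ satisfies $\int|W(y-a)-W(y-a')|\,dy=|a-a'|$. Consequently

$$\|(S_h-S_{h'})W\|^2\le E|\xi_h-\xi_{h'}|\le C|h-h'|+|b(h)-b(h')|.\tag{18}$$

Write

$$S_hW_h-S_{h'}W_{h'}=S_h(W_h-W_{h'})+(S_h-S_{h'})W_{h'}.$$

By (18), the last term exceeds $\varepsilon/2$ in norm on at most $C/\varepsilon^2$ nonoverlapping intervals. Hence

$$N_\varepsilon(x)\le N_{\varepsilon/C}(h\mapsto W_h)+C/\varepsilon^2.$$

Proposition 1 and Markov's inequality now give (5).

For part 1), let $\omega(t)$ be the $\mu$-average of $\|f-f(x)\|$ over the closed ball $B(x,t)$. It tends to zero with $t$ at every support point where $f$ is continuous. It also does so $\mu$-almost everywhere. Indeed, by the Lebesgue–Besicovitch theorem, ball averages of a $\mu$-integrable function converge to that function almost everywhere, and this can be applied to $\|f-g\|$ for $g$ in a countable dense set.

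The restriction of $K_h(x-\cdot)$ to $B(x,\delta)$ is a positive mixture of indicators of concentric balls of radius at most $\delta$. Therefore

$$\|W_h-f(x)\|\le\sup_{t\le\delta}\omega(t)+\frac{e^{-3\delta^2/8h^2}}{\mu(B(x,\delta/2))}.$$

Let $h\to0$ and then $\delta\to0$, and use (18) with $h'=0$. ∎

## APPENDIX B
## PROOFS OF THEOREM 2 AND COROLLARY 1

The queries are first covered by regions adapted to the data. These are Macbeath regions of a convex function, and Lemma 2 is an analogue of the count for convex bodies in [20]. The proof given here uses Minty's substitution [21]. Moment matching for Gaussian mixtures is a standard device [22]. Here it is applied to tilted measures, with an output partition that becomes coarser as the degree increases.

**Lemma 2:** Let $R\ge1$, and let $\psi$ be a differentiable convex function on $\mathbb R^d$ with $|\nabla\psi|\le R$. The ball $B(0,R)$ is covered by at most $CR^d$ sets of the form

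$$\Big\{a+\sum_{k=1}^dt_ke_k:\ \sum_k|t_k|\le\tfrac14\Big\},\tag{19}$$

where the vectors $a,e_1,\dots,e_d$ satisfy $\psi(a+e_k)+\psi(a-e_k)-2\psi(a)\le1$ for each $k$.

*Proof:* Put $\Psi=\psi+|\cdot|^2/2$ and

$$M(x)=\{\theta:\Psi(x+\theta)+\Psi(x-\theta)-2\Psi(x)\le1\}.$$

This is a symmetric convex body contained in the unit ball. If $x'\in x+\frac12M(x)$, then

$$\tfrac14M(x)\subset M(x')\subset2M(x).\tag{20}$$

For the first inclusion, $\Psi$ exceeds its tangent plane at $x$ by between $0$ and $1$ on $x+M(x)$. The second difference at $x'$ with a step in $\frac12M(x)$ is therefore at most $2$, and halving the step makes it at most $1$. For the second inclusion, take $\theta\in M(x')$ and put $x''=2x-x'$. By convexity,

$$\Psi(x+\tfrac\theta2)+\Psi(x-\tfrac\theta2)\le\tfrac12+\Psi(x')+\Psi(x'')\le1+2\Psi(x).$$

Next consider the approximate subdifferential

$$\Gamma(x)=\{p:\Psi(z)\ge\Psi(x)+\langle p,z-x\rangle-1\ \text{ for all }z\}.$$

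It is a convex body containing the unit ball about $p_0=\nabla\Psi(x)$. If $|x|\le2R$, the choice $z=x+p/|p|$ shows that $|p|\le5R$ on $\Gamma(x)$.

If $p\in\Gamma(x)$, $p'\in\Gamma(x')$, and $x+p=x'+p'$, adding the two defining inequalities gives $|x-x'|^2\le2$. The change of variables $(x,p)\mapsto(x,x+p)$ therefore yields

$$\int_{|x|\le2R}\operatorname{vol}\Gamma(x)\,dx\le CR^d.\tag{21}$$

The two bodies are related by

$$\operatorname{vol}M(x)\,\operatorname{vol}\Gamma(x)\ge c.\tag{22}$$

To prove this, fix $\theta$, put $m_\pm=\max_{p\in\Gamma(x)}\langle p-p_0,\pm\theta\rangle\ge0$, and suppose $m_++m_-\le1$. Let

$$p=\nabla\Psi(x+\theta),\qquad g=\Psi(x)-\Psi(x+\theta)+\langle p,\theta\rangle\ge0.$$

Then $\Psi(z)\ge\Psi(x)+\langle p,z-x\rangle-g$ for all $z$, so $p_0+(p-p_0)/\max(1,g)\in\Gamma(x)$. It follows that

$$\Psi(x+\theta)-\Psi(x)-\langle p_0,\theta\rangle=\langle p-p_0,\theta\rangle-g\le m_+\max(1,g)-g\le m_+.$$

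Adding the corresponding bound for $-\theta$ shows that $\theta\in M(x)$.

By John's theorem, there is a centered ellipsoid $\mathcal E$ such that a translate of $\Gamma(x)$ lies between $\mathcal E$ and $d\mathcal E$. Thus $M(x)$ contains $\mathcal E^\circ/(2d)$, where $\mathcal E^\circ$ is the polar ellipsoid. Since $\operatorname{vol}\mathcal E\,\operatorname{vol}\mathcal E^\circ$ depends only on $d$, (22) follows.

Put $\lambda=1/(36d)$, and consider disjoint sets $a_j+\lambda M(a_j)$ with $|a_j|\le R$. By (20) and (22), each contributes at least $c$ to the integral (21). There are therefore at most $CR^d$ of them, and a maximal family exists.

For any $|x|\le R$, maximality gives a point $z$ common to $x+\lambda M(x)$ and some $a_j+\lambda M(a_j)$. By (20), $M(x)\subset4M(z)\subset8M(a_j)$. Hence $x\in a_j+9\lambda M(a_j)$.

Choose $e_1,\dots,e_d\in M(a_j)$ with maximal absolute determinant. By Cramer's rule, every point of $M(a_j)$ has coordinates at most one in absolute value in this basis. As $9\lambda d=1/4$, the point $x$ belongs to the set (19) with $a=a_j$. ∎

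### Proof of Theorem 2

Rescale the inputs so that the Gaussian bandwidth is one. The radius becomes $R/h$, and $R$ will now stand for $\max(1,R/h)$. Let $\nu=\sum_i\delta_{(x_i,y_i)}$ in the rescaled coordinates, and put

$$H_\nu(x,y)=\int_{v\le y}e^{-|x-u|^2/2}\,\nu(du,dv).$$

A nonnegative reweighting $\nu'$ of $\nu$ with at most $CR^d/\varepsilon$ atoms will be found such that

$$|H_{\nu'}(x,y)-H_\nu(x,y)|\le\varepsilon H_\nu(x,\infty)\qquad(|x|\le R,\ y\le\infty).\tag{23}$$

*Tilting.* Apply Lemma 2 to

$$\psi(x)=\log\int e^{\langle x,u\rangle-|u|^2/2}\,d\nu,$$

whose gradient is a weighted mean of the inputs. Fix one region (19). Let $\pi$ and $\pi'$ be the measures obtained by multiplying $\nu$ and $\nu'$ by $\exp(\langle a,u\rangle-|u|^2/2-\psi(a))$. Then $\pi$ is a probability measure. Put

$$z_k(u)=\langle e_k,u-\nabla\psi(a)\rangle,\qquad w(u)=\exp\max_k|z_k(u)|.$$

Each $z_k$ has mean zero under $\pi$. The two numbers $\log\int e^{\pm z_k}d\pi$ are thus nonnegative, and their sum is the second difference in Lemma 2. Hence

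$$1\le\Lambda:=\int w\,d\pi\le2de.$$

For $x=a+\sum t_ke_k$ in the region, there is a number $\kappa_x>0$ such that

$$H_\nu(x,y)=\kappa_x\int_{v\le y}e^{\langle t,z\rangle}d\pi,$$

and the same identity holds for $\nu'$ and $\pi'$. Jensen's inequality gives $H_\nu(x,\infty)\ge\kappa_x$. On this region, (23) therefore follows from

$$\Big|\int_{v\le y}e^{\langle t,z\rangle}\,d(\pi'-\pi)\Big|\le\varepsilon.\tag{24}$$

*Test functions.* For a multi-index $\alpha$, put $g_\alpha=z^\alpha/|\alpha|!$, so that $|g_\alpha|\le w$. Put $\delta_l=2^l\varepsilon/4$ for $l\ge0$.

Whenever $\delta_l<\Lambda$, cut the output axis at the points where the cumulative mass of $w\,d\pi$ first reaches each multiple of $\delta_l$. This gives a partition into at most $3\Lambda/\delta_l$ pieces. Each piece is either a single point or an open interval of $w\,d\pi$-mass at most $\delta_l$. For every piece $V$, require

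$$\int_{v\in V}g\,d\pi'=\int_{v\in V}g\,d\pi\qquad\text{for }g=w\text{ and for }g=g_\alpha,\ |\alpha|=l.\tag{25}$$

These conditions are linear in $\nu'$, and their number is at most

$$\sum_{l\ge0}\big(1+(l+1)^d\big)\frac{3\Lambda}{\delta_l}\le\frac C\varepsilon.$$

Over all regions there are at most $CR^d/\varepsilon$ conditions. The measure $\nu$ satisfies them, so Algorithm 1 produces a solution $\nu'$ with at most that many atoms.

*The error.* A half-line $(-\infty,y]$ consists of whole pieces and part of at most one open interval. On that interval, both $w\,d\pi$ and $w\,d\pi'$ have mass at most $\delta_l$. Thus

$$\Big|\int_{v\le y}g_\alpha\,d(\pi'-\pi)\Big|\le2\delta_l\qquad(|\alpha|=l).$$

This also holds when $\delta_l\ge\Lambda$, because the conditions for $l=0$ give $\int w\,d\pi'=\Lambda$. Now

$$e^{\langle t,z\rangle}=\sum_{l\ge0}\sum_{|\alpha|=l}\frac{l!}{\alpha!}t^\alpha g_\alpha,\qquad\sum_{|\alpha|=l}\frac{l!}{\alpha!}|t^\alpha|\le4^{-l}.$$

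The left side of (24) is therefore at most $\sum_l4^{-l}\,2\delta_l=\varepsilon$. This proves (23).

Finally, $G_h(y-v)$ is an average of indicators $\mathbf 1\{v\le y'\}$. By (23), the numerators of (4) and (7) differ by at most $\varepsilon H_\nu(x,\infty)$, and so do the denominators. Since the ratio (7) lies in $[0,1]$, the two networks differ by at most $2\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/2$ gives (8). ∎

### Proof of Corollary 1

Let $h$ be so small that $R(h)>|x|+2$. By (3), the normalized weight at $x$ of the discarded observations has upper limit, as $n\to\infty$, at most

$$\frac{e^{-2/h^2}}{e^{-1/2h^2}\mu(B(x,1))}.$$

This tends to zero with $h$. Discarding these observations changes the output by at most their normalized weight, and compression changes it by at most $\varepsilon(h)$.

For fixed $h$ and $x$, the convergence $\hat F_{n,h}(y|x)\to F_h(y|x)$ is uniform in $y$, because the limit is a continuous distribution function. The corollary follows. ∎
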